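\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}{Claim}[section]
\newtheorem{example}{Example}[section]

\newcommand{\Rule}{\mathcal{R}}
\newcommand{\ks}{{k^*}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\eps}{\varepsilon}

\title{Decentralization with Free Identities: Sybil Attacks Reverse the Revelation Gap in Verifiable Computation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A client who outsources a verifiable computation in Web3 wants many independent providers to work on it. Suppose that her budget could cover the costs of $\ks$ providers. Gong, Kate, Psomas and Terzoglou showed that, when costlier providers are faster, a truthful auction engages $\ks-1$ of them, while a rule that shares the budget among submitted solutions engages about $(1-1/e)\ks$ in its worst pure Nash equilibrium. Both results give each provider one identity. On a permissionless platform identities are free, and a solution can be submitted under many of them.

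We show that free identities reverse this comparison and make the gap exponential. A truthful, individually rational, Sybil-proof auction engages at most $\log_2\ks+3$ providers in the worst case. In contrast, every monotone sharing rule can be made strictly Sybil-proof by attaching one number to each submission and withholding at most an $\eps$ fraction of the budget. With complete information among providers, this gives rules that always have a pure equilibrium and, in every Nash equilibrium, engage in expectation at least $(1-\eps)(1-1/e)\ks-1$ distinct providers when costlier providers are faster, and $(1-\eps)\ks/2-1$ in general. Among anonymous rules that always have a pure equilibrium, both constants are optimal even without Sybils. When types are instead private and independent, the best guarantee, in terms of $K=\E[\ks]$, is $\Theta(\log K)$ for rules without fines and $\widetilde\Theta(K^{2/3})$ for strictly Sybil-proof rules with polynomially bounded fines.
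\end{abstract}

\section{Introduction}

Markets for proofs and other verifiable computations let a client pay strangers for work whose correctness she can check. Verification does not protect her from a provider that crashes, stalls or censors her request. For that she needs \emph{decentralization}: several independent providers must find it worthwhile to do the task.

Gong, Kate, Psomas and Terzoglou~\cite{GKPT} asked how much decentralization a fixed budget buys from rational providers. They compared \emph{revelation} mechanisms, which collect truthful bids and then hire, with \emph{non-revelation} mechanisms, which announce how the budget will be shared among the solutions that arrive. In their model the former win, engaging all but one of the providers that the budget could pay for.

That model counts identities, and it assumes that different identities are different providers. A permissionless platform cannot check this~\cite{Douceur}. If the budget is split equally among solutions, a provider can compute once, submit a thousand times and take nearly everything. The client then sees a thousand solutions and depends on a single machine. The standard defenses against such \emph{Sybil attacks} are costly. One can pay a single winner, or halve each reward whenever another identity appears~\cite{MDP}, or sell shares of the budget in a Tullock contest~\cite{GNR}. If all providers have cost $1/k$ and the budget is $1$, these approaches support one, about $\log_2 k$, and about $\sqrt k$ working providers, respectively.

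Our goal is \emph{to determine how many distinct providers revelation and non-revelation mechanisms can engage when identities and copies of a solution are free}.

\subsection{Our contribution}

We keep the types, the budget and the benchmark of~\cite{GKPT}. Agent $i$ can pay $c_i$ to solve the task by time $t_i$, the budget is $1$, and $\ks$ is the largest number of agents whose costs fit in the budget. An instance is \emph{ordered} if costlier agents are faster. We make two changes: an agent may use any number of identities, and a submitted solution may carry a message. Decentralization counts the agents who work.

In Section~\ref{sec:nonrev} we study non-revelation mechanisms, using complete-information equilibria as in~\cite{GKPT}. We first show that an anonymous rule that always has a pure equilibrium cannot guarantee more than a $1/2$ fraction of $\ks$, or asymptotically $1-1/e$ on ordered instances, even with arbitrary messages and no Sybils (Theorem~\ref{thm:limits}). The known family of Sybil-proof \emph{pro-rata} rules guarantees no constant fraction at all (Proposition~\ref{prop:prorata}).

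Our main result is that both limits can be approached with free identities. The simplest case is the following rule. Each submission $j$ carries a demand $x_j>0$. If there are $N$ submissions with total demand $X$, submission $j$ receives
\begin{equation}\label{eq:intro}
\Big(1-\eps+\frac{\eps}{N}\Big)\cdot\frac{x_j}{1+N\max\{X-1,0\}}.
\end{equation}
An agent who splits her demand among several identities leaves $X$ unchanged and raises $N$, so splitting is strictly dominated. Hence $N$ is the true number of working agents. A very large demand earns almost $1/N$ whatever the others ask for, so incumbents cannot shut out a newcomer. The same construction applies to every monotone sharing rule. If the rule always shares the whole budget, the construction preserves its pure equilibrium outcomes exactly, once rewards are discounted by the first factor in~\eqref{eq:intro} (Theorem~\ref{thm:overdraft}). Equal shares give $(1-\eps)\ks/2-1$ agents in expectation in every correlated equilibrium (Theorem~\ref{thm:equal}). On ordered instances, harmonic shares give $(1-\eps)(1-1/e)\ks-1$ in every mixed Nash equilibrium, and a parameter trades decentralization for speed (Theorem~\ref{thm:harmonic}). Pure equilibria exist in both cases.

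In Section~\ref{sec:rev} we study revelation mechanisms. Every individually rational mechanism that is truthful against Sybil deviations hires at most $\log_2\ks+3$ agents on some ordered instances with arbitrarily large $\ks$ (Theorem~\ref{thm:rev}). This covers randomized mechanisms, and it holds even if each identity must redo the computation.

In Section~\ref{sec:private} we ask how much the positive results depend on agents knowing one another's types. Let types be private and independent, and let $K=\E[\ks]$. If rewards must be non-negative, the best guarantee is $\Theta(\log K)$. With fines polynomial in the number of submissions, strictly Sybil-proof rules are limited to $O(K^{2/3}\log^{1/3}K)$. These two upper bounds hold even for the best equilibrium of a rule tailored to the prior (Theorem~\ref{thm:privatelimits}). A linear version of~\eqref{eq:intro}, which uses quadratic fines and does not depend on the prior, engages $\Omega((K/\log K)^{2/3})$ agents in every Bayes--Nash equilibrium when $K$ is large (Theorem~\ref{thm:linear}).

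\subsection{Related work}

\textbf{Decentralized procurement.}
The equal and harmonic rules are due to Gong et al.~\cite{GKPT}, who also prove a bound tending to $1-1/e$ for reward-monotone rules. Anagnostides et al.~\cite{Comp} study opt-in payment rules for submodular objectives. They obtain a price of anarchy tending to $2$ in large markets, and show that no deterministic cost-oblivious rule does better. Truthful procurement under a budget goes back to Singer~\cite{Singer}, and $1-1/e$ is the optimal truthful ratio for additive values in large markets~\cite{AGN}. These guarantees are for agents with one identity each. Garimidi, Neuder and Roughgarden~\cite{GNR} use a Tullock contest to spread one divisible job over several providers in a Sybil-proof way. Bahrani, Neuder and Weinberg~\cite{BNW} study procurement with adversarial providers.

\textbf{Sybil-proof reward sharing.}
The closest work is that of Mazorra and Della Penna~\cite{MDP}. They show that a symmetric, dominant-strategy, Sybil-proof rule distributes at most an $n/2^{n-1}$ fraction of a reward among $n$ players. They also show that, if the players know $n$, nearly the whole reward can be distributed in equilibrium, working with the pro-rata games of~\cite{ProRata}. There the set of players is given. Here participation is costly, so a rule must be generous to a real newcomer and worthless to a fake one. Proposition~\ref{prop:prorata} shows that pro-rata rules cannot do both. Asking for demands is the idea of Nash's demand game~\cite{Nash}, and our monotonicity condition is a form of population monotonicity~\cite{Sprumont}. Our new ingredient is to let a submission's nominal share set the rate at which excess demand is penalized. The doubling argument in Section~\ref{sec:rev} follows the pattern of~\cite{MDP}, adapted to private costs and ordered instances. Other limits on Sybil-proof design are known for auctions~\cite{YSM,Pan} and for block rewards~\cite{CPR,Kwon}.

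\textbf{Revelation gaps.}
Non-truthful mechanisms can beat truthful ones when the designer knows less than the agents. Constant gaps were proved in~\cite{FH,FHL}, and Hartline's survey~\cite{Hartline} describes a total gap for bilateral exchange. The gap in~\cite{GKPT} favors revelation mechanisms. We show that free identities change its direction.

\section{Preliminaries}\label{sec:prelim}

A client has a task with deadline $T$ and a budget of $1$. Each of $n$ agents has a \emph{type} $(c_i,t_i)$ with $c_i\ge0$ and $0<t_i\le T$: by paying $c_i$ she obtains a solution at time $t_i$. Her utility is her reward minus the cost she pays. The client knows neither $n$ nor the types. An instance is \emph{ordered} if $c_i>c_j$ implies $t_i<t_j$. This is a standing assumption in~\cite{GKPT}; we say explicitly when we use it. We write $y^+=\max\{y,0\}$.

\begin{definition}[Decentralization factor~\cite{GKPT}]
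$\ks=\max\{|S|:\sum_{i\in S}c_i\le1\}$.
\end{definition}

\textbf{Non-revelation mechanisms.}
A \emph{submission} consists of a time and a message from a set chosen by the client. A non-revelation mechanism, or \emph{rule}, maps each finite list of submissions to rewards whose sum is at most $1$. Rules are anonymous: permuting the list permutes the rewards. Rewards are non-negative unless we say that the rule has \emph{fines}. Coins tossed after submission can be absorbed into expected rewards; we do not consider coins shown to the agents beforehand.

Agents act simultaneously. Agent $i$ either abstains and gets utility $0$, or is \emph{active}: she pays $c_i$ once, makes a finite non-empty list of submissions at times in $[t_i,T]$, and collects all their rewards. We write $N$ for the total number of submissions.

\begin{definition}[Strict Sybil-proofness]
A rule is \emph{strictly Sybil-proof} if, for every agent, each action with two or more submissions is strictly dominated by an action with one submission.
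\end{definition}

A strictly Sybil-proof rule keeps the same equilibria if additional submissions are costly. Our positive results therefore also hold when solutions cannot be copied.

\begin{example}[Shrinking the budget, after~\cite{MDP}]\label{ex:shrink}
Pay $3^{1-N}$ to every submission. Against $N'$ other submissions, an agent who makes $m$ earns $m\,3^{1-m-N'}$, which is uniquely maximized at $m=1$. The rule is strictly Sybil-proof, but it covers the costs of at most $1+\log_3k$ agents of cost $1/k$.
\end{example}

A \emph{correlated equilibrium} is a distribution over action profiles in which no agent gains by applying a map to her own action. A mixed Nash equilibrium is a correlated equilibrium with independent actions, and a pure one has deterministic actions. All rules and maps are measurable, and equilibrium rewards are required to be integrable.

\textbf{Revelation mechanisms.}
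A revelation mechanism anonymously maps a finite list of bids $(\hat c,\hat t)$ to a probability of being hired and an expected payment for each bid. The payments sum to at most $1$. The mechanism is \emph{individually rational} (IR) if, on every ordered instance, truthful bidding gives every agent non-negative utility. It is \emph{Sybil-IC} if, on every ordered instance and with the others truthful, no agent $i$ gains by replacing her bid with a finite non-empty list of bids whose times lie in $[t_i,T]$. Restricted to single bids, this is the ex-post notion of truthfulness in~\cite{GKPT}.

\paragraph{Useful technical facts.}
The first fact is immediate from the definition of $\ks$.

\begin{lemma}\label{lem:count}
If every agent outside a set $S$ has cost at least $u>0$, then $\ks\le|S|+1/u$.
\end{lemma}

The second collects standard inequalities~\cite{BLM,Shevtsova}, which we use only in Section~\ref{sec:private}.

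\begin{lemma}\label{lem:prob}
\begin{enumerate}
\item[(a)] Let $N$ be a sum of independent Bernoulli variables, with $\E N=\lambda$. Then $\E z^N\le e^{\lambda(z-1)}$ for $z\ge0$, $\E[1/(N+1)]\le1/\lambda$, $\E N^d=O_d((\lambda+1)^d)$, and $\Pr[N>\lambda+t]\le e^{-t^2/(3\lambda)}$ for $0<t\le\lambda$.
\item[(b)] Let $X$ be a sum of independent variables in $[0,b]$, with mean $\mu$ and variance $\sigma^2>0$. Then $\Pr[X>\mu+\sigma\sqrt{2z}+2bz/3]\le e^{-z}$ for $z>0$ (Bernstein). The distribution function of $(X-\mu)/\sigma$ is within $b/\sigma$ of the standard normal one (Berry--Esseen).
\item[(c)] Two bounded, coordinatewise non-decreasing functions of independent real random variables are non-negatively correlated (Harris).
\end{enumerate}
\end{lemma}

\section{Non-Revelation Mechanisms}\label{sec:nonrev}

We first identify the guarantees to aim for and show that pro-rata rules miss them. We then give the general construction and apply it to equal and harmonic shares.

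\subsection{Warm-up: two limits, and the failure of pro-rata rules}

The following bounds extend those of~\cite{Comp} and~\cite{GKPT} to anonymous rules with arbitrary messages. As in~\cite{Comp}, we take an equilibrium of one instance and show that it survives in another.

\begin{theorem}\label{thm:limits}
Fix a rule, possibly with fines, and an integer $k\ge2$. The following hold whether or not agents are limited to one submission.
\begin{enumerate}
\item[(a)] If every instance has a pure Nash equilibrium, then some instance with $\ks\ge k$ has one with at most $\ks/2$ active agents.
\item[(b)] If every ordered instance has a pure Nash equilibrium, then some ordered instance with $\ks\ge k$ has one with at most $(1-1/e)(\ks+1)$ active agents.
\end{enumerate}
\end{theorem}

\begin{proof}
In a pure equilibrium the costs of the active agents sum to at most $1$. The equilibrium survives if we lower the cost of an active agent. By anonymity, it also survives if we add an abstaining copy of an abstaining agent.

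For (a), take an equilibrium for $k+1$ agents of type $(1/k,T)$. It has $z\le k$ active agents. Lower their costs to $0$, and add copies of an abstaining agent until $k$ agents abstain. Now $\ks=z+k\ge2z$.

For (b), take $k$ agents with $c_i=1/(k-i+1)$ and $t_1>\dots>t_k$. If an equilibrium has $z$ active agents, then
\[
1\ge\sum_{i=1}^z c_i\ge\ln\frac{k+1}{k-z+1},
\]
so $z\le(1-1/e)(k+1)<k$. Let $j$ be the cheapest abstaining agent. Lower the costs of agents $1,\dots,j-1$ to $0$ and add $k-j$ copies of $j$. The new instance is ordered, and $\ks\ge(j-1)+(k-j+1)=k$.
\end{proof}

In a \emph{pro-rata rule}~\cite{ProRata,MDP}, messages are numbers $x_j>0$ and submission $j$ receives $x_jh(X)$, where $X=\sum_jx_j$ and $h$ is any real function with $Xh(X)\le1$. Splitting a number among identities changes nothing, so Sybils are useless. Nash's demand game and the Tullock contest, with $h(X)=1/X-1$, are examples.

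\begin{proposition}\label{prop:prorata}
Let $\alpha\in(0,1]$. No pro-rata rule has both of the following properties on all ordered instances with sufficiently large $\ks$: a pure Nash equilibrium exists, and each one has at least $\alpha\ks$ active agents.
\end{proposition}

\begin{proof}
Suppose that $h$ has both properties, and let $f(X)=Xh(X)$. Take a large $k\ge2/\alpha$ and an equilibrium for $k$ agents of type $(1/k,T)$, with total $X$. At least $\alpha k$ agents recover their costs, so $f(X)\ge\alpha$.

Let $c=\alpha/(3k)$. Some $y>0$ satisfies $yh(X+y)>c$. Otherwise the profile would remain an equilibrium after giving the active agents cost $0$ and replacing the others by $\lfloor1/c\rfloor$ abstaining agents of type $(c,T/2)$, although then $\alpha\ks>k$. Since $h(X+y)\le1/(X+y)$, we have $y>cX$.

Now take such an equilibrium for $k'\ge2/(\alpha c)$ in place of $k$, with total $X'$. Some active agent earns at most $1/(\alpha k')\le c/2$ there. If $X'\le X+y/2$, she could raise the total to $X+y$ and earn more than $c/2$. Hence $X'>(1+c/2)X$.

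In the first equilibrium, some active agent holds a fraction $\phi\le1/(\alpha k)\le1/2$ of the total. By raising the total to $X'$, she would hold a fraction of at least
\[
1-\frac{1-\phi}{1+c/2}\ge\phi+\frac c6\ge\phi\Big(1+\frac{\alpha^2}{18}\Big).
\]
This is not profitable, so $f(X')\le f(X)/(1+\alpha^2/18)$. Repeating the argument from $k'$ onward eventually gives an equilibrium with $f<\alpha$, a contradiction.
\end{proof}

\subsection{The Overdraft Rule: making monotone shares Sybil-proof}

\begin{definition}[Monotone share rule]
A \emph{monotone share rule} $s$ anonymously assigns to each non-empty list of times $(\tau_1,\dots,\tau_N)$ positive shares $s_1,\dots,s_N$ with sum at most $1$, with $s_1=1$ if $N=1$, such that
\begin{enumerate}
\item[(M1)] $\tau_j\le\tau_l$ implies $s_j\ge s_l$, and
\item[(M2)] deleting an entry of the list does not lower the share of any other entry.
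\end{enumerate}
It is \emph{exhaustive} if the shares always sum to $1$.
\end{definition}

Fix $\eps\in(0,1)$ and let $\delta_N=1-\eps+\eps/N$ for $N\ge1$. The \emph{base game} of $s$ is the game in which each agent makes at most one submission, there are no messages, and submission $j$ receives $\delta_Ns_j$. This is the game the client would run if she could verify identities.

The \emph{Overdraft Rule} $\Rule^s$ asks each submission for a demand $x_j>0$. It computes the shares $s_j$ from the submission times and pays
\[
r_j=\delta_N\,x_j\,\frac{s_j}{s_j+D},\qquad\text{where } X=\sum_lx_l\ \text{ and }\ D=(X-1)^+ .
\]
We call $D$ the \emph{overdraft}. A share now measures how well a demand is protected against the overdraft. An agent's demands add up across her identities, but her protection does not.

\begin{theorem}[Overdraft Rule]\label{thm:overdraft}
Let $s$ be a monotone share rule.
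\begin{enumerate}
\item[(i)] $\Rule^s$ is strictly Sybil-proof. Its rewards are positive and sum to at most $\delta_N$.
\item[(ii)] For every pure Nash equilibrium of the base game, $\Rule^s$ has one with the same active agents and submission times.
\item[(iii)] In every correlated equilibrium of $\Rule^s$, each active agent almost surely makes one submission, and every agent $i$ satisfies
\[
\E\big[\ind{i\text{ abstains}}\,(\delta_{N+1}s_i^+-c_i)\big]\le0,
\]
where $s_i^+$ is the share of an additional submission at time $t_i$.
\item[(iv)] If $s$ is exhaustive, erasing the demands turns every pure, mixed or correlated equilibrium of $\Rule^s$ into an equilibrium of the same kind of the base game, with the same expected utilities.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The ratio $s/(s+D)$ is non-decreasing in $s$. Since $s_j\le1$, the rewards sum to at most $\delta_NX/(1+D)\le\delta_N$.

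Suppose that an agent makes a set $J$ of at least two submissions. Replace them by one submission, at the earliest of their times, with demand $\sum_{j\in J}x_j$. Whatever the others do, $D$ is unchanged. By (M1) and (M2), the new share $s'$ satisfies $s'\ge s_j$ for all $j\in J$. Her new reward is therefore
\[
\delta_{N-|J|+1}\sum_{j\in J}x_j\frac{s'}{s'+D}\;>\;\delta_N\sum_{j\in J}x_j\frac{s_j}{s_j+D}.
\]

(ii) If nobody is active in the base equilibrium, all costs are at least $1$, and abstention is also an equilibrium of $\Rule^s$. Otherwise, give the active agents demands $x_i\ge s_i$ that sum to $1$. Active agent $i$ then earns $\delta_Nx_i\ge\delta_Ns_i\ge c_i$. By (i), it remains to check deviations to a single submission.

Suppose that active agent $i$ switches to demand $x$ and to a time at which her share is $s'$. The base equilibrium gives $s'\le s_i\le x_i$, so she earns
\[
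\delta_N\frac{x\,s'}{s'+(x-x_i)^+}\le\delta_N\frac{x\,x_i}{x_i+(x-x_i)^+}=\delta_N\min\{x,x_i\}.
\]
If an abstaining agent $i$ enters with demand $x$ and share $s'$, the overdraft is $x$. She earns $\delta_{N+1}xs'/(s'+x)<\delta_{N+1}s'\le c_i$. Neither deviation is profitable.

(iii) The first statement follows from strict dominance. For the second, we use the following property: if all times and all other demands are fixed, then
\begin{equation}\label{eq:secure}
\lim_{x_j\to\infty}r_j=\delta_Ns_j .
\end{equation}
Let $i$ deviate by submitting at time $t_i$ with demand $x$ whenever she would have abstained. This is not profitable for any $x$. Rewards lie in $[0,1]$, so the inequality follows from~\eqref{eq:secure} by dominated convergence.

(iv) Let $\varphi$ be any map from the base actions of agent $i$ to her base actions. In $\Rule^s$ she can apply $\varphi$, and demand $x$ whenever $\varphi$ tells her to submit. Letting $x\to\infty$ shows that her equilibrium utility in $\Rule^s$ is at least her utility from $\varphi$ in the base game.

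Take $\varphi$ to be the identity. Then every agent's expected reward in $\Rule^s$ is at least her expected reward in the base game. Whenever $N\ge1$, the base game pays exactly $\delta_N$ in total, and $\Rule^s$ pays at most $\delta_N$. So equality holds for every agent, and no $\varphi$ is profitable in the base game. Erasing demands keeps independent actions independent and deterministic actions deterministic.
\end{proof}

\subsection{Reaching both limits with free identities}

Equal shares $s_j=1/N$ are monotone and exhaustive, and their Overdraft Rule is~\eqref{eq:intro}.

\begin{theorem}[Equal shares]\label{thm:equal}
The rule~\eqref{eq:intro} is strictly Sybil-proof and has a pure Nash equilibrium on every instance. In every correlated equilibrium, the expected number of active agents is at least $(1-\eps)\ks/2-1$.
\end{theorem}

\begin{proof}
Sort the agents so that $c_1\le\dots\le c_n$. Let $\ell$ be the largest index with $c_\ell\le\delta_\ell/\ell$, or $0$ if there is none. Every agent beyond $\ell$ has cost above $\delta_{\ell+1}/(\ell+1)$, so the first $\ell$ agents form an equilibrium of the base game. Parts (i) and (ii) of Theorem~\ref{thm:overdraft} give the first statement.

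In a correlated equilibrium, $N$ is the number of active agents, so at least $\ks-N$ of the $\ks$ cheapest agents abstain. Sum part (iii) over these $\ks$ agents and apply Jensen's inequality:
\[
1\ge(1-\eps)\,\E\Big[\frac{\ks-N}{N+1}\Big]\ge(1-\eps)\Big(\frac{\ks+1}{\E N+1}-1\Big).
\]
Hence $\E N+1\ge(1-\eps)(\ks+1)/2$.
\end{proof}

The rule~\eqref{eq:intro} ignores times. A cartel that shares solutions and maximizes its joint utility therefore acts as one agent, whose cost is that of its cheapest member. For any fixed partition into cartels, Theorem~\ref{thm:equal} bounds the number of active cartels in terms of the number of cartels that the budget could pay for.

On ordered instances we use a variant of the harmonic shares of~\cite{GKPT}, with an optional bonus $\gamma\in[0,1)$ for the first solution. Let $m_N\ge1$ solve $\sum_{j=0}^{N-1}1/(m_N+j)=1-\gamma$. It is increasing in $N$. For integers $N,\rho\ge1$, let
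\[
w_N(\rho)=\gamma\cdot\ind{\rho=1}+\frac1{m_N+\rho-1}.
\]
The \emph{rank} of submission $j$ is $\rho_j=|\{l:\tau_l\le\tau_j\}|$, so tied submissions all take the last position of their tie. The \emph{harmonic shares} are $s_j=w_N(\rho_j)$. They form a monotone share rule, because $w_N(\rho)$ is decreasing in both arguments and $\sum_{\rho=1}^Nw_N(\rho)=1$.

\begin{theorem}[Harmonic shares]\label{thm:harmonic}
Let $\alpha=1-e^{\gamma-1}$. The Overdraft Rule with harmonic shares is strictly Sybil-proof, and on every ordered instance:
\begin{enumerate}
\item[(a)] a pure Nash equilibrium exists;
\item[(b)] in every mixed Nash equilibrium, the expected number of active agents is at least $(1-\eps)\alpha\ks-1$;
\item[(c)] in every pure Nash equilibrium, for each agent $i$ with $c_i\le(1-\eps)\gamma$, some active agent $j$ has $t_j\le t_i$.
\end{enumerate}
For $\gamma=0$, the bound in (b) is $(1-\eps)(1-1/e)\ks-1$.
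\end{theorem}

\begin{proof}
Sybil-proofness is Theorem~\ref{thm:overdraft}(i). By Theorem~\ref{thm:overdraft}(ii), part (a) follows from the next claim.

\begin{claim}
On every ordered instance, the base game has a pure Nash equilibrium.
\end{claim}

\begin{proof}
Let $v_N(\rho)=\delta_Nw_N(\rho)$, which is decreasing in both arguments. Delay never improves a rank, so each agent $i$ need only compare abstaining with submitting at $t_i$. Number the agents from fastest to slowest.

For $N\ge1$ and $0\le h\le n$, the \emph{$(N,h)$-scan} visits the agents in this order. Suppose that it has admitted $a$ agents when it reaches $i$. If $i\le h$, it admits $i$ when $c_i\le v_N(a+1)$. If $i>h$, it admits $i$ when $c_i\le v_{N+1}(a+1)$. Let $g(N)$ be the number admitted by the $(N,n)$-scan. The $(N,0)$-scan then admits $g(N+1)$.

If $g(1)=0$, all costs exceed $1$ and abstention is an equilibrium. Otherwise let $N$ be the largest integer with $g(N)\ge N$, so that $g(N+1)\le N$. The $(N,h-1)$- and $(N,h)$-scans agree before agent $h$, and their counts differ by at most one just after her. From then on they apply the same tests. Equal counts stay equal, and if the scan that is ahead admits an agent, so does the other. Their final counts thus differ by at most one. It follows that some $(N,h)$-scan admits exactly $N$ agents. Let these be the active agents.

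A rejected agent $i$ has $c_i>v_{N+1}(a+1)$, and would have rank at least $a+1$ if she entered. For an admitted agent $i$, let $i'$ be the last admitted agent with $t_{i'}=t_i$. Then $i'$ was the $\rho_i$-th agent admitted, so $c_{i'}\le v_N(\rho_i)$. The instance is ordered, so $c_i=c_{i'}$. No agent wants to deviate.
\end{proof}

For (b), convexity of $1/x$ gives $1-\gamma\le\ln\frac{m_N+N-1/2}{m_N-1/2}$. This rearranges to $m_N-1/2\le N(1-\alpha)/\alpha$, and so
\begin{equation}\label{eq:mN}
m_N+N-1<N/\alpha .
\end{equation}
Consider a mixed equilibrium with $\lambda$ active agents in expectation. If all agents are almost surely active, then $\lambda\ge\ks$. Otherwise, let $j$ be a cheapest agent who abstains with positive probability, and let $a$ be the number of agents strictly cheaper than $j$. These $a$ agents are almost surely active, and they submit strictly after $t_j$ because the instance is ordered.

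Let $N'$ be the number of active agents other than $j$. A submission by $j$ at time $t_j$ has rank at most $N'+1-a$. By~\eqref{eq:mN}, its share is at least $1/((N'+1)/\alpha-a)$. Since $N'$ is independent of the action of $j$ and $\E N'\le\lambda$, Theorem~\ref{thm:overdraft}(iii) and Jensen's inequality give
\[
c_j\ge\frac{1-\eps}{(\lambda+1)/\alpha-a}.
\]
By Lemma~\ref{lem:count}, $\ks\le a+1/c_j\le(\lambda+1)/((1-\eps)\alpha)$.

Finally, suppose that (c) fails for agent $i$. Then she abstains and all submissions come after $t_i$. Thus $\delta_{N+1}s_i^+>(1-\eps)\gamma\ge c_i$, contradicting Theorem~\ref{thm:overdraft}(iii).
\end{proof}

\section{Revelation Mechanisms}\label{sec:rev}

With one identity per agent, the Inverse Generalized Second Price mechanism of~\cite{GKPT} hires $\ks-1$ agents. It relies on the fact that an agent cannot move her cost past her neighbors' without contradicting the order of the times. This does not stop a Sybil attack, because any number of bids fit between two neighbors.

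\begin{theorem}\label{thm:rev}
For every IR and Sybil-IC revelation mechanism, possibly randomized, and every integer $k\ge1$, there is an ordered instance with $\ks\ge k$ on which the expected number of hired agents is less than $\log_2k+3$.
\end{theorem}

\begin{proof}
Let $c=1/k$. Let $g$ be the infimum of the expected number of hired agents over ordered instances with $\ks\ge k$.

An \emph{$m$-configuration} is an instance with $m+1$ agents whose times are distinct and below $T$, together with a distinguished agent, the \emph{pivot}. The pivot and all slower agents have cost $0$, and all faster agents have cost $c$. Such an instance is ordered. Let $V_m\in[0,1]$ be the infimum of the pivot's expected payment over $m$-configurations. Fix an $m$-configuration whose pivot has time $t$. Choose $t'\in(t,T)$ so that no other agent has her time in $[t,t']$.

First, the pivot can place $k$ bids of cost $c$ at distinct times in $[t,t']$. The resulting list is an ordered instance with $\ks\ge k$. In expectation at least $g-m$ of her bids are hired, and by IR they are paid at least $c(g-m)$ in total. Sybil-IC gives
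\begin{equation}\label{eq:flood}
V_m\ge c\,(g-m).
\end{equation}

Second, she can place the two bids $(c,t)$ and $(0,t')$. The resulting list $I$ is an $(m+1)$-configuration with pivot $(0,t')$, so this bid is paid at least $V_{m+1}$. To bound the other payment, regard $I$ as a true instance. Its agent $(c,t)$ could bid $(0,t)$ and become the pivot of an $(m+1)$-configuration, for a utility of at least $V_{m+1}-c$. Her payment in $I$ is therefore at least $V_{m+1}-c$. Adding the two payments and using Sybil-IC gives $V_m\ge2V_{m+1}-c$, that is,
\begin{equation}\label{eq:double}
V_m-c\ge2(V_{m+1}-c).
\end{equation}

By~\eqref{eq:flood} and~\eqref{eq:double}, $1\ge V_0-c\ge2^mc\,(g-m-1)$ for every $m$. Taking $m=\lceil\log_2k\rceil$ gives $g\le m+2<\log_2k+3$.
\end{proof}

Only agents of cost $0$ use several identities in this proof. The theorem therefore holds whether an agent pays her cost once, or once for each hired identity.

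\section{Privately Known Types}\label{sec:private}

In the pure equilibria of Section~\ref{sec:nonrev} the demands sum to exactly $1$, which requires agents to anticipate who is active. We now let types be drawn independently from finitely supported distributions, which may differ between agents. Each agent knows the distributions and her own type, and we consider Bayes--Nash equilibria. An agent may also be \emph{unavailable}, meaning that her cost is infinite. Let $K=\E[\ks]$, and let $\lambda$ be the expected number of active agents.

Suppose that in some equilibrium every agent can obtain an expected reward of at least $u>0$ by being active. Then agents of cost below $u$ are active, and Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:K}
K\le\lambda+1/u.
\end{equation}
For the rule of Example~\ref{ex:shrink}, Jensen's inequality lets us take $u=3^{-\lambda}$, so every equilibrium has $\lambda\ge\log_3(K/2)$. Equilibria exist, as that game reduces to a finite one. We show that this guarantee has the right order for rules without fines, and that fines improve it exponentially.

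\subsection{Limits under uncertainty}

Let $\mathcal D_{k,p}$ be the prior with $\lceil k/p\rceil$ agents, each of type $(1/k,T)$ with probability $p$ and unavailable otherwise. The number of available agents has median at least $k$, so $k/2\le K\le k$. As in Poisson games~\cite{Myerson}, one extra participant is hard to tell from a random fluctuation.

\begin{theorem}\label{thm:privatelimits}
Let $k\ge2$ be an integer. The rule may depend on the prior.
\begin{enumerate}
\item[(a)] Under $\mathcal D_{k,1/4}$, every Bayes--Nash equilibrium of every rule without fines has $\lambda\le16\ln k$.
\item[(b)] Let $d\ge1$, and let $p$ be small enough in terms of $k$ and $d$. Under $\mathcal D_{k,p}$, every Bayes--Nash equilibrium of every strictly Sybil-proof rule with rewards at least $-N^d$ has $\lambda=O_d(k^{2/3}\ln^{1/3}k)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $q_i\le p\le1/4$ be the probability that $i$ is active, and ignore agents with $q_i=0$. Let $A$ be the number of active agents, $R_i$ the reward of agent $i$, and $F=\sum_iR_i\le1$. Let $u_i=\E[R_i\mid i\text{ active}]$. In equilibrium $u_i\ge1/k$, and no action gives $i$ a larger expected reward. Hence $\E F=\sum_iq_iu_i\ge\lambda/k$, and in particular $\lambda\le k$.

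For $j\ne i$, let $i$ make her usual submissions together with an independent sample of those that $j$ makes when active. If $j$ abstains, the full list is distributed as it is in equilibrium given that $i$ and $j$ are both active. If $j$ is active, the expected reward of $i$ is at least $-\Lambda$, where $\Lambda=0$ in (a) and $\Lambda=2\E(A+3)^d$ in (b). Therefore
\[
u_i\ge(1-q_j)\,\E[R_i+R_j\mid i,j\text{ active}]-q_j\Lambda .
\]
Multiply by $q_iq_j/(1-q_j)$ and sum over ordered pairs $i\ne j$. The sum of $R_i+R_j$ over ordered pairs of distinct active agents is $2(A-1)F$, so
\begin{equation}\label{eq:pairs}
\tfrac43\lambda\,\E F\ge2\,\E[(A-1)F]-\tfrac43p\lambda^2\Lambda .
\end{equation}

In (a), $0\le F\le1$. Using~\eqref{eq:pairs}, the bound $y^+\le5e^{y/5-1}$ and Lemma~\ref{lem:prob}(a),
\[
\frac\lambda k\le\E F\le\E\big[(\tfrac43\lambda+3-2A)^+\big]\le5e^{-2/5}\exp\Big(\lambda\big(\tfrac4{15}+e^{-2/5}-1\big)\Big)\le4e^{-\lambda/16}.
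\]
Thus $\lambda\le\max\{4,16\ln k\}=16\ln k$.

In (b), $\Lambda=O_d(k^d)$, so we can choose $p$ to make the last term of~\eqref{eq:pairs} at most $1$ in absolute value. Let $G=1-F$. Then $0\le G\le1+A^{d+1}$ and $\E G\le1$. Since $\E[(A-\lambda)F]=-\E[(A-\lambda)G]$, inequality~\eqref{eq:pairs} gives, for any $t>0$,
\[
\tfrac23\lambda\,\E F\le2\,\E[(A-\lambda)G]+3\le2t+3+2\,\E\big[A(1+A^{d+1})\ind{A>\lambda+t}\big].
\]
We may assume that $\lambda$ is large in terms of $d$. Take $t=\sqrt{3(2d+5)\lambda\ln\lambda}$. Then $\Pr[A>\lambda+t]\le\lambda^{-2d-5}$, and by Cauchy--Schwarz the last expectation is at most $1$. Hence $\lambda^2/k=O_d(\sqrt{\lambda\ln\lambda})$, and the bound follows because $\lambda\le k$.
\end{proof}

This argument also explains a feature of the Overdraft Rule. Its demands are unbounded, and off equilibrium the limit~\eqref{eq:secure} need not be attained. The proof of (a) uses only independence and $q_i\le1/4$. It thus applies to any symmetric mixed equilibrium of $4k$ agents of known type $(1/k,T)$, where $\lambda\le k$ forces $q_i\le1/4$. A rule without fines that engages a constant fraction of $\ks$ in \emph{all} mixed equilibria must therefore have no symmetric mixed equilibrium on these instances for large $k$. In particular, it cannot reduce to a symmetric game with compact action sets and continuous payoffs.

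\subsection{The Linear Rule: a matching guarantee up to logarithms}

The \emph{Linear Rule} asks each submission for a demand $x_j\in(0,1]$, ignores times, and pays
\[
r_j=x_j\,(\delta_N-N D),\qquad D=(X-1)^+ .
\]
All rewards have the same sign. Their sum is at most $X(1-D)\le1$, and no fine exceeds $N^2$.

\begin{theorem}[Linear Rule]\label{thm:linear}
There are absolute constants $\eps_0,\kappa>0$ such that, for $0<\eps\le\eps_0$, the Linear Rule is strictly Sybil-proof and has the following properties.
\begin{enumerate}
\item[(a)] For every independent, finitely supported prior, a Bayes--Nash equilibrium exists. If $K\ge2$, each one has $\lambda\ge\kappa(K/\ln K)^{2/3}-2$.
\item[(b)] With complete information, a pure Nash equilibrium exists. Each one levies no fines and has at least $(1-\eps)^2\ks/5-1$ active agents.
\end{enumerate}
\end{theorem}

The main step is to show that agents who optimize their demands always leave room for an entrant. For this step we also allow the demand $0$. Let $U_i(x)$ be the expected reward of agent $i$ from a single demand $x$, given the others' strategies. By independence, it does not depend on her type.

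\begin{lemma}\label{lem:room}
There are absolute constants $\eps_0,\kappa'>0$ such that the following holds for $\eps\le\eps_0$. Suppose that the agents act independently, each abstaining or making one demand in $[0,1]$, and that every demand in the support of agent $i$ maximizes $U_i$ on $[0,1]$. Then every agent $i$ has
\[
\max_{x}U_i(x)\ge\frac{\kappa'}{(\lambda+2)^{3/2}\ln(\lambda+2)}.
\]
\end{lemma}

\begin{proof}
Set $\delta_0=1$. Let $b$ be the largest demand in any support, or $0$ if there is none. Define
\[
H=\E[\delta_N-ND],\qquad P=\Pr[X>1],\qquad \Phi(y)=\E\big[\delta_{N+1}-(N+1)(X+y-1)^+\big].
\]
The price $\delta_N-N(X-1)^+$ is non-increasing in $N$ and $X$. Hence $U_i(y)\ge y\Phi(y)$ for every $i$, and it suffices to bound $\max_yy\Phi(y)$.

We first show that
\begin{equation}\label{eq:foc}
H\ge b\,\E[N\ind{X>1}].
\end{equation}
This is clear if $b=0$. Otherwise, let $i$ have $b$ in her support. Let $N'\ge N$ and $X'\ge X$ be the totals when her action is replaced by the demand $b$. The left derivative of $U_i$ at $b$ is non-negative, that is,
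\[
\E[\delta_{N'}-N'(X'-1)^+]\ge b\,\E[N'\ind{X'>1}].
\]
The left side is at most $H$, and the right side is at least that of~\eqref{eq:foc}.

For now, assume that $\eps\le1/2$ and that $\lambda\ge\lambda_0$, for a large absolute constant $\lambda_0$. By Lemma~\ref{lem:prob}(a) and Cauchy--Schwarz, $\E[N^2\ind{N>2\lambda}]\le\lambda^{-3}$. Order each agent's actions by demand, with abstention lowest. Harris's inequality and~\eqref{eq:foc} give
\begin{equation}\label{eq:harris}
H\ge\lambda bP\ge0,\qquad \lambda\,\E D\le\E[ND]\le1 .
\end{equation}
We have $\E[\delta_N-\delta_{N+1}]\le\E[1/(N+1)]\le1/\lambda$ and $(X+y-1)^+\le D+y\ind{X>1-y}$. Splitting according to whether $N\le2\lambda$, we obtain
\begin{equation}\label{eq:Phi}
\Phi(y)\ge H-\frac2\lambda-2y\big(1+\lambda\Pr[X>1-y]\big).
\end{equation}

\emph{Case 1: $\lambda\ge\lambda_0$ and $H\ge\lambda^{-1/4}$.} For $y=H/(16\lambda)$, inequality~\eqref{eq:Phi} gives $\Phi(y)\ge H/2$. Hence $y\Phi(y)\ge\lambda^{-3/2}/32$.

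\emph{Case 2: $\lambda\ge\lambda_0$ and $H<\lambda^{-1/4}$.} We show that a small expected price forces $X$ to be spread out, so that a small additional demand rarely causes an overdraft.

Here $\E[ND]\ge1/2-H\ge1/3$. Since $ND\le2\lambda D+N^2\ind{N>2\lambda}$, it follows that $\E D\ge1/(7\lambda)$. Also $b\ge1/(2\lambda)$, since otherwise $D>0$ would imply $N>2\lambda$, and $\E[ND]$ would be at most $\lambda^{-3}$. By~\eqref{eq:harris}, $0<P\le2H\le1/2$.

Let $\mu$ and $\sigma^2$ be the mean and variance of $X$. Then $0<\sigma^2\le b\mu\le b(1+\E D)\le2b$. Since $P\le1/2$, Chebyshev's inequality gives $\mu\le1+2\sigma$. Let $L=\ln\lambda$ and $t=\sigma\sqrt{12L}+4bL$. Bernstein's inequality gives $\Pr[X>\mu+t]\le\lambda^{-6}$, and
\[
D\le(t+2\sigma)\ind{X>1}+(X-\mu)\ind{X>\mu+t}.
\]
By Cauchy--Schwarz, the last term has expectation at most $\sigma\lambda^{-3}\le\sqrt2\,\lambda^{-3}$. Taking expectations and using~\eqref{eq:harris},
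\[
\frac1{8\lambda}\le(t+2\sigma)P\le\big(6\sigma\sqrt L+4bL\big)\frac{H}{\lambda b}.
\]
As $4HL\le1/16$, this gives the right inequality in
\begin{equation}\label{eq:spread}
\frac1{2\sqrt\lambda}\le\frac b\sigma\le96H\sqrt L .
\end{equation}
The left one follows from $\sigma^2\le2b$ and $b\ge1/(2\lambda)$. In particular, $H\ge1/(192\sqrt{\lambda L})$.

By Berry--Esseen, $\Pr[1-b<X\le1]\le3b/\sigma$. Take $y=1/(2400\lambda\sqrt L)\le b$. Then~\eqref{eq:spread} gives
\[
\Pr[X>1-y]\le P+3b/\sigma\le290H\sqrt L .
\]
So $2y\lambda\Pr[X>1-y]\le H/4$, and the lower bound on $H$ gives $2/\lambda+2y\le H/4$. By~\eqref{eq:Phi}, $\Phi(y)\ge H/2$, and therefore $y\Phi(y)=\Omega(\lambda^{-3/2}/L)$.

\emph{Case 3: $\lambda<\lambda_0$.} There is an absolute constant $M\ge1$ with $\E(N+1)^4\le M$. Set $\eps_0=1/(8M)$. Since $bN\ge X$, inequality~\eqref{eq:foc} gives $H\ge\E[X\ind{X>1}]=P+\E D$. Thus
\[
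\Phi(0)\ge H-\eps-\E D\ge P-\eps .
\]
By Cauchy--Schwarz we also have $\Phi(0)\ge1-\eps-\sqrt{MP}$. Use the first bound if $P\ge1/(4M)$ and the second otherwise. Either way, $\Phi(0)\ge1/(8M)$. Since $\Phi(y)\ge\Phi(0)-y(\lambda_0+1)$, the maximum of $y\Phi(y)$ is at least a positive absolute constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Merging two or more submissions into one, with their total demand $x$, keeps $D$ fixed and lowers $N$. This strictly raises the price $\delta_N-ND$. If $x>1$, we then lower the demand to $1$. This does not hurt, because the reward has derivative $\delta_N-ND-Nx\le0$ for $x>1$. So the rule is strictly Sybil-proof.

For (a), consider the game in which each available type abstains or makes one demand in $[0,1]$. There are finitely many types, the action sets are compact, and the payoffs are continuous. An equilibrium exists by Glicksberg's theorem~\cite{Glicksberg}. By Lemma~\ref{lem:room}, the demand $0$ is never optimal, so this is an equilibrium of the Linear Rule.

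Conversely, in any equilibrium of the Linear Rule each active agent makes one submission, and its demand almost surely maximizes the continuous function $U_i$. Lemma~\ref{lem:room} and~\eqref{eq:K} give $K=O\big((\lambda+2)^{3/2}\ln(\lambda+2)\big)$, which implies the stated bound.

For (b), define $\ell$ as in the proof of Theorem~\ref{thm:equal}, and let the $\ell$ cheapest agents demand $1/\ell$ each. Each earns $\delta_\ell/\ell$, which covers her cost. Her reward is concave in her demand, with left derivative $\delta_\ell>0$ and right derivative $\delta_\ell-1\le0$ at $1/\ell$. An entrant would earn at most $\delta_{\ell+1}/(\ell+1)$, which is below her cost. So this is an equilibrium.

In any pure equilibrium $X\le1$. Otherwise $\delta_N-ND-Nx_j\ge0$ would hold for every submission $j$, and averaging over $j$ would give $\delta_N\ge X>1$. Hence no fines are levied, and an entrant who demands $\delta_{N+1}/(2(N+1))$ earns at least $(1-\eps)^2/(4(N+1))$. By Lemma~\ref{lem:count},
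\[
\ks\le N+\frac{4(N+1)}{(1-\eps)^2}\le\frac{5(N+1)}{(1-\eps)^2}. \qedhere
\]
\end{proof}

\section{Conclusion}

Free identities change which kind of mechanism a client should use. Truthful Sybil-proof auctions engage only logarithmically many providers in the worst case. With complete information, anonymous sharing rules that always have a pure equilibrium lose almost nothing to Sybils: the optimal fractions remain $1/2$ in general and $1-1/e$ on ordered instances. With independent private types, a prior-free sharing rule with quadratic fines still engages polynomially many providers, and its exponent $2/3$ is optimal among strictly Sybil-proof rules with polynomial fines.

Several questions remain. Our bounds for private types differ by a factor of $\log K$, and we do not know whether the Linear Rule closes this gap. We study a single task with simultaneous moves. An agent who can commit to her demand in advance, or who can delegate to identities that act independently as in~\cite{MDP}, has options that our model excludes. Finally, we take cartels as given and do not model how they form.

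\end{document}
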